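\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Asymptotic KKT systems without Lagrange multipliers]{On the asymptotic KKT system of variational inequalities without Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Tan characterized the minimizer of a smooth, strongly convex program in Hilbert spaces by an asymptotic KKT system whose multipliers are generated by the classical augmented Lagrangian method. We extend this theorem to variational inequalities in reflexive Banach spaces, where the operator need not be a gradient and no dual objective is available. The operator is continuous, monotone, and uniformly monotone of power type near the solution. The penalty parameters only need a divergent sum, and no Lagrange multiplier, constraint qualification or Lipschitz condition is assumed. For strongly monotone Lipschitz operators, the generated multipliers are optimal up to a constant on every instance. The power type condition cannot be omitted: we construct a uniformly continuous, uniformly monotone operator for which the iterates are unbounded.

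\medskip
\noindent{\bf Keywords:} Variational inequality, Asymptotic KKT system, Augmented Lagrangian method, Uniform monotonicity, Essential Lagrange multiplier.

\section{Introduction}
A well-posed problem with convex constraints may have no Lagrange multiplier. This is common for pointwise constraints in function spaces, and it also happens in finite dimensions. For minimization problems, the classical augmented Lagrangian method (ALM) is known to work nevertheless. Nash games and nonsymmetric elliptic problems, however, lead to variational inequalities that minimize nothing. We ask three questions about them.
\begin{enumerate}[$\bullet$]
\item Does the classical ALM converge when there is a solution but no multiplier?
\item How well do the generated multipliers satisfy the KKT system?
\item How much monotonicity is needed?
\end{enumerate}

Let $\U$ be a real reflexive Banach space with dual $\U'$, let $\X$ be a real Hilbert space, let $S:\U\to\X$ be bounded and linear, and let $K\subset\X$ be closed and convex. Throughout the paper $F:\U\to\U'$ is continuous and monotone. The model problem is to find $u^*$ such that
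\begin{equation}\label{eq:VI}
Su^*\in K,\qquad \ip{F(u^*)}{u-u^*}\ge0\quad\forall\ u\in\U\text{ with }Su\in K.
\end{equation}
Given $\lambda^0\in\X$ and penalty parameters $\beta_k>0$, the classical ALM determines $(u^k,\zeta^k,\lambda^k)$, $k\ge1$, from
\begin{equation}\label{eq:ALM}
F(u^k)+S^*\lambda^k=0,\qquad \lambda^k\in\partial I_K(\zeta^k),\qquad \lambda^k=\lambda^{k-1}+\beta_k(Su^k-\zeta^k),
\end{equation}
where $I_K$ is the indicator function of $K$. We put $t_k=\beta_1+\dots+\beta_k$ and $t_0=0$.

Suppose that $\U$ is a Hilbert space and $F$ is the gradient of a strongly convex $C^1$ function. Tan \cite[Theorem 1.2]{Tan} proved that a feasible point $u^*$ solves \eqref{eq:VI} if and only if some sequence $\{\lambda^k\}$ satisfies the weak form asymptotic KKT system (W-AKKT)
\begin{equation}\label{eq:W}
\left\{\begin{aligned}
&\ip{F(u^*)}{v}+\lim_{k\to\infty}\ip{\lambda^k}{Sv}=0\quad\forall\ v\in\U;\\
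&\limsup_{k\to\infty}\ip{\lambda^k}{\zeta-Su^*}\le0\quad\forall\ \zeta\in K.
\end{aligned}\right.
\end{equation}
The mere existence of such a sequence also follows from sequential multiplier rules (cf.\ \cite{JLD,Thi}). What Tan's proof adds, and what is used in \cite[Theorem 3.7]{Tan}, is that \eqref{eq:ALM} with a fixed penalty produces the sequence and that $u^k\to u^*$. We improve the theorem in this constructive form.

For convex minimization, convergence without multipliers goes back to \cite{Roc76,Gul}. Rates are given in \cite{FG}. The most recent results are \cite{ACT,DHM} and \cite[Theorem 3.5]{LST}; the first of these allows $t_k\to\infty$, inexact subproblems and infeasible constraints. These arguments use the monotone behaviour of a dual objective, which in \cite{Tan} appears as a Bregman distance. Problem \eqref{eq:VI} has no such objective. The analyses of multiplier methods for variational inequalities in \cite{Roc78,Gab,IN} work under hypotheses that provide a multiplier. Kanzow and Steck \cite[Corollary 6.4]{KS} need no multiplier, but they treat a safeguarded method, which confines the multiplier estimates to a bounded set and raises the penalty adaptively. We know of no corresponding general result for \eqref{eq:ALM}.

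We call $F$ \emph{uniformly monotone of power type} on a set $B$ if there are $c>0$ and $q\ge2$ such that
\begin{equation}\label{eq:P}
\ip{F(u)-F(w)}{u-w}\ge c\|u-w\|^q\quad\forall\ u,w\in B.
\end{equation}
Our main result is the following (see Section \ref{sec:conv}).

\begin{theorem}\label{thm:main}
Let $Su^*\in K$, and let \eqref{eq:P} hold on a neighbourhood of $u^*$. The following statements are equivalent.
\begin{enumerate}[(1)]
\item $u^*$ solves \eqref{eq:VI}.
\item Some sequence in $\X$ satisfies the W-AKKT system \eqref{eq:W}.
\item For every $\lambda^0$ and all $\beta_k>0$ with $t_k\to\infty$, the subproblems \eqref{eq:ALM} are solvable. Every sequence they generate satisfies $\|u^k-u^*\|\to0$ and the strong form asymptotic KKT system
\begin{equation}\label{eq:S}
\|F(u^*)+S^*\lambda^k\|\to0,\qquad \sup_{\zeta\in K}\ip{\lambda^k}{\zeta-Su^*}\to0.
\end{equation}
\end{enumerate}
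\end{theorem}

Tan's theorem is the case of a gradient on a Hilbert space, with $q=2$, $B=\U$ and constant $\beta_k$. In that case \eqref{eq:S} can be read off from the proof in \cite{Tan}. Theorem \ref{thm:main} covers all continuous strongly monotone operators. It also covers $u\mapsto-\Delta_pu+b\cdot\nabla u-f$ on $W^{1,p}_0$ of a bounded domain, for $p\ge2$ and bounded divergence-free $b$. By the {\L}ojasiewicz inequality, it covers all continuous, strictly monotone, semialgebraic operators on $\R^n$.

For $q=2$ we measure the KKT residual of $\mu\in\X$ at the solution, and the best compromise between residual and size, by
\begin{gather*}
\Phi(\mu)=\frac1{2c}\|F(u^*)+S^*\mu\|^2+\sup_{\zeta\in K}\ip{\mu}{\zeta-Su^*},\\
\omega(t)=\min_{\mu\in\X}\Big\{\Phi(\mu)+\frac{\|\mu-\lambda^0\|^2}{2t}\Big\}.
\end{gather*}
For Lipschitz operators, every iterate attains this compromise up to a constant (see Section \ref{sec:rate}).

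\begin{theorem}\label{thm:rate}
Let $u^*$ solve \eqref{eq:VI}, let \eqref{eq:P} hold on $\U$ with $q=2$, and let $t_k\to\infty$. Then $\omega(t_k)\to0$ and $\|Su^k-\zeta^k\|=o(t_k^{-1/2})$. Suppose in addition that, for some $\kappa\ge1$, we have $\|F(u)-F(u^*)\|\le\kappa c\|u-u^*\|$ for all $u$. Then for every $k\ge1$,
\begin{gather*}
c\|u^k-u^*\|^2\le24\kappa\,\omega(t_k),\qquad t_k\|Su^k-\zeta^k\|^2\le56\kappa^2\omega(t_k),\\
\omega(t_k)\le\Phi(\lambda^k)+\frac{\|\lambda^k-\lambda^0\|^2}{2t_k}\le28\kappa^3\omega(t_k).
\end{gather*}
\end{theorem}

Recall that $F$ is \emph{uniformly monotone} if \eqref{eq:P} holds on $\U$ with $cs^q$ replaced by some increasing function of $s=\|u-w\|$ that is positive for $s>0$. For gradients this suffices, because uniform convexity turns convergence of the dual values into convergence of $u^k$. For general operators it does not suffice (see Appendix \ref{app}).

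\begin{theorem}\label{thm:counter}
There are separable Hilbert spaces $\U$, $\X$, a compact operator $S$, and a uniformly continuous, uniformly monotone $F$ with the following properties. Problem \eqref{eq:VI} with $K=\{0\}$ has the unique solution $u^*=0$. For $\lambda^0=0$ and $\beta_k\equiv1$, the sequences $\{u^k\}$ and $\{S^*\lambda^k\}$ generated by \eqref{eq:ALM} are unbounded. In particular, these multipliers do not satisfy \eqref{eq:W}.
\end{theorem}

Section \ref{sec:gen} embeds the model problem in a more general variational inequality and collects the basic estimates. Sections \ref{sec:conv} and \ref{sec:rate} prove Theorems \ref{thm:main} and \ref{thm:rate}, and Section \ref{sec:end} concludes. The construction for Theorem \ref{thm:counter} is in Appendix \ref{app}. We write $\ip\cdot\cdot$ for all inner products and duality pairings, and follow \cite{BC} for the terminology of convex analysis.

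\section{A general variational inequality and the classical ALM}\label{sec:gen}
Let $\Psi:\U\times\X\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We seek $u^*$ such that
\begin{equation}\label{eq:GVI}
\Psi(u^*,0)<+\infty,\qquad \ip{F(u^*)}{u-u^*}+\Psi(u,0)\ge\Psi(u^*,0)\quad\forall\ u\in\U.
\end{equation}
The classical ALM for this problem is
\begin{equation}\label{eq:GALM}
(-F(u^k),-\lambda^k)\in\partial\Psi(u^k,r^k),\qquad \lambda^k=\lambda^{k-1}+\beta_kr^k.
\end{equation}
The choice $\Psi(u,r)=I_K(Su-r)$ gives \eqref{eq:VI} and \eqref{eq:ALM}, with $r^k=Su^k-\zeta^k$. Other choices give nonsmooth convex terms, nonlinear convex constraints, and constraints kept in the subproblem.

\begin{theorem}\label{thm:gen}
Let $u^*$ solve \eqref{eq:GVI}, and let \eqref{eq:P} hold on a neighbourhood of $u^*$. Then the subproblems \eqref{eq:GALM} are solvable. If $t_k\to\infty$, then $u^k\to u^*$ in norm, and there are $\sigma_k\to0$ such that
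\begin{equation}\label{eq:GS}
\Psi(u,r)+\ip{\lambda^k}{r}+\ip{F(u^k)}{u-u^*}\ge\Psi(u^*,0)-\sigma_k\quad\forall\ (u,r)\in\U\times\X.
\end{equation}
\end{theorem}

The assumptions on $u^*$ in this theorem are in force until the end of Section \ref{sec:rate}.

\subsection{Some preliminary results}
Put
\[
g(v)=F(u^*+v)-F(u^*),\qquad \psi(v,r)=\Psi(u^*+v,r)-\Psi(u^*,0)+\ip{F(u^*)}{v}.
\]
Then $g(0)=0$ and $\psi(v,0)\ge0=\psi(0,0)$. In particular, the conjugate $\psi^*$ is nonnegative.

\begin{definition}
A \emph{state} is a triple $P=(v,r,\lambda)$ with $(-g(v),-\lambda)\in\partial\psi(v,r)$. It is an \emph{$h$-step from $\mu$} if $\lambda=\mu+hr$. A \emph{run from $\lambda^0$} is a finite or infinite sequence of states $P^k=(v^k,r^k,\lambda^k)$, $k\ge1$, in which $P^k$ is a $\beta_k$-step from $\lambda^{k-1}$.
\end{definition}

Runs are exactly the solutions of \eqref{eq:GALM}, with $v^k=u^k-u^*$. Accents on a state are inherited by its components. For states $P$ and $P'$ define
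\[
a(P)=-\psi(v,r)-\ip\lambda r,\qquad \Gamma(P,P')=-\ip{\lambda-\lambda'}{r-r'}.
\]
The Fenchel equality gives
\begin{equation}\label{eq:a}
a(P)=\psi^*(-g(v),-\lambda)+\ip{g(v)}v,
\end{equation}
and both terms are nonnegative. Along a run we write $a_k=a(P^k)$. Our goal is to prove that $a_k\to0$. The first lemma does not use \eqref{eq:P}. Its last two assertions are standard for resolvent iterations (cf.\ \cite{BL}).

\begin{lemma}\label{lem:basic}
Any two states satisfy
\begin{gather}
a(P')+\ip{\lambda'-\lambda}{r'}\le a(P)+\ip{g(v)}{v'-v},\label{eq:two}\\
\Gamma(P,P')\ge\ip{g(v)-g(v')}{v-v'}\ge0.\label{eq:gap}
\end{gather}
If $P'$ is an $h$-step from $\lambda$, then
\begin{equation}\label{eq:res}
\Gamma(P,P')\le\tfrac h2\big(\|r\|^2-\|r'\|^2\big),\quad\text{and hence}\quad\|r'\|\le\|r\|.
\end{equation}
Two runs with the same penalties satisfy
\begin{equation}\label{eq:runs}
\|\lambda^k-\tilde\lambda^k\|^2+2\sum_{j=1}^k\beta_j\Gamma(P^j,\tilde P^j)\le\|\lambda^0-\tilde\lambda^0\|^2.
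\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:two} is the subgradient inequality at $(v,r)$, tested at $(v',r')$. Adding it to the same inequality with the states exchanged gives \eqref{eq:gap}. For \eqref{eq:res}, note that $\Gamma(P,P')=h\ip{r'}{r-r'}$. For \eqref{eq:runs}, take squared norms in $\lambda^{j-1}-\tilde\lambda^{j-1}=\lambda^j-\tilde\lambda^j-\beta_j(r^j-\tilde r^j)$ and sum over $j$.
\end{proof}

Fix $R>0$ such that \eqref{eq:P} holds on the closed ball of radius $2R$ about $u^*$ and
\begin{equation}\label{eq:bd}
\|g(v)\|\le1\quad\text{for }\|v\|\le2R.
\end{equation}
For $\|v\|\le R$ and every $w\in\U$ we then have
\begin{equation}\label{eq:coer}
\ip{g(w)-g(v)}{w-v}\ge c\min\{\|w-v\|,R\}^{q-1}\|w-v\|.
\end{equation}
Indeed, if $\|w-v\|>R$, let $w'$ be the point of $[v,w]$ at distance $R$ from $v$. Monotonicity allows us to replace $g(w)$ by $g(w')$, and then \eqref{eq:P} applies. Put $\gamma_0=cR^q$. From \eqref{eq:a}, \eqref{eq:gap} and \eqref{eq:coer} we obtain
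\begin{equation}\label{eq:loc}
\begin{aligned}
a(P)\le\gamma_0\ &\Longrightarrow\ \|v\|\le(a(P)/c)^{1/q}\le R,\\
\|v\|\le R,\ \ \Gamma(P,P')\le\gamma_0\ &\Longrightarrow\ \|v-v'\|\le(\Gamma(P,P')/c)^{1/q}\le R.
\end{aligned}
\end{equation}

\subsection{Approximate multipliers}
For $\mu\in\X$ let
\[
E(\mu)=\sup_{(v,r)\in\U\times\X}\big\{-\psi(v,r)-\ip\mu r-\tfrac12\ip{g(v)}v\big\}\in[0,+\infty].
\]

\begin{lemma}\label{lem:E}
\begin{enumerate}[(1)]
\item $\inf E=0$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that every state with $a(P)\le\delta$ has $E(\lambda)\le\varepsilon$.
\item An $h$-step from $\mu$ exists for all $h>0$ and $\mu\in\X$.
\item For all $\mu\in\X$, every state and every run satisfy
\begin{gather}
\tfrac12a(P)+\ip{\lambda-\mu}r\le E(\mu),\label{eq:one}\\
\sum_{j=1}^k\beta_j\big(a_j+\beta_j\|r^j\|^2\big)+\|\lambda^k-\mu\|^2\le2t_kE(\mu)+\|\lambda^0-\mu\|^2.\label{eq:mean}
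\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The Fenchel inequality and \eqref{eq:coer} give
\begin{equation}\label{eq:Eb}
E(\mu)\le\psi^*(p,-\mu)+R\|p\|\quad\text{if }\|p\|\le\tfrac12cR^{q-1}.
\end{equation}
The function $\chi(p)=\inf_\mu\psi^*(p,-\mu)$ on $\U'$ is proper, convex and nonnegative, and its conjugate is $\psi(\cdot,0)$. Since $\U$ is reflexive, the lower semicontinuous hull of $\chi$ takes the value $-\inf\psi(\cdot,0)=0$ at $0$. So there are $p_n\to0$ and $\mu_n$ with $\psi^*(p_n,-\mu_n)\to0$, and \eqref{eq:Eb} gives $\inf E=0$. The second assertion follows from \eqref{eq:Eb} with $p=-g(v)$, together with \eqref{eq:a}, \eqref{eq:loc} and the continuity of $g$.

(2) We use two facts about reflexive spaces from \cite{Roc70}. The sum of a maximal monotone operator and a continuous, everywhere defined monotone operator is maximal monotone. A maximal monotone operator $A$ has a zero if $\ip{z^*}z\ge0$ whenever $z^*\in Az$ and $\|z\|$ is large.

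Take $A(v,r)=(g(v),\mu+hr)+\partial\psi(v,r)$, and choose $\nu$ with $E(\nu)<\infty$. For $z=(v,r)$ and $z^*\in Az$,
\begin{align*}
\ip{z^*}z&\ge\ip{g(v)}v+\ip{\mu+hr}r+\psi(v,r)\\
&\ge\tfrac12\ip{g(v)}v+h\|r\|^2+\ip{\mu-\nu}r-E(\nu).
\end{align*}
By \eqref{eq:coer}, this tends to $+\infty$ with $\|z\|$. A zero of $A$ gives the required step.

(3) Test the definition of $E(\mu)$ at $(v,r)$ and use $\ip{g(v)}v\le a(P)$ to get \eqref{eq:one}. For \eqref{eq:mean}, multiply \eqref{eq:one} for $P^j$ by $2\beta_j$ and sum, using
\[
2\beta_j\ip{\lambda^j-\mu}{r^j}=\|\lambda^j-\mu\|^2-\|\lambda^{j-1}-\mu\|^2+\beta_j^2\|r^j\|^2.\qedhere
\]
\end{proof}

\section{The convergence of the classical ALM}\label{sec:conv}
Lemma \ref{lem:E} shows that $a_k$ tends to zero in the mean. The difficulty is to exclude rare large values. To do so, we compare the actual step from $\lambda^{k-1}$ with hypothetical steps that use the penalties $2\beta_k,4\beta_k,\dots$, up to about $t_{k-1}$. The largest of these steps is controlled by \eqref{eq:mean}. We will show that the differences between consecutive ones are bounded by a geometric series.

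\subsection{A decay estimate at every scale}
By \eqref{eq:runs}, all $h$-steps from $\mu$ have the same component $r$. We may therefore define
\[
D_h(\mu)=h\|r\|^2.
\]

\begin{lemma}\label{lem:prop}
Along any run, $D_h(\lambda^n)\le2D_h(\lambda^j)$ for all $j\le n$ and $h>0$.
\end{lemma}
\begin{proof}
Let $P'$ be an $h$-step from $\lambda^j$. Continue from $\lambda'$ with the penalties $\beta_{j+1},\dots,\beta_n$, and call the last state $\hat P$ (so $\hat P=P'$ if $n=j$). Put $d=(\hat\lambda-\lambda^n)/h$. By \eqref{eq:res} and \eqref{eq:runs}, we have $\|\hat r\|\le\|r'\|$ and $\|d\|\le\|r'\|$.

If $P$ is an $h$-step from $\lambda^n$, then $\Gamma(P,\hat P)\ge0$ reads $\ip{r-d}{r-\hat r}\le0$. Hence
\[
\|r\|\le\tfrac12\|d+\hat r\|+\tfrac12\|d-\hat r\|\le\big(\|d\|^2+\|\hat r\|^2\big)^{1/2}\le\sqrt2\,\|r'\|.\qedhere
\]
\end{proof}

The next proof rests on a three-point inequality. It is a quantitative version of the argument which shows that subdifferentials are paramonotone (cf.\ \cite{Ius}).

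\begin{lemma}\label{lem:decay}
There are $\varepsilon_0\in(0,1]$ and $C_1>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $E(\lambda^0)\le\varepsilon$, then every run from $\lambda^0$, with any penalties, satisfies
\[
D_h(\lambda^n)\le C_1\big(\varepsilon\sqrt{h/t_n}\big)^{1/q}\quad\forall\ n\ge1,\ \ 0<h\le2t_n.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:E}(1), we can choose $\varepsilon_0\le\min\{1,\gamma_0/3\}$ such that $a(P)\le3\varepsilon_0$ implies $E(\lambda)\le\gamma_0/2$. Put
\[
T=t_n,\qquad H=\sqrt{hT},\qquad \eta=\varepsilon H/T=\varepsilon h/H\le\sqrt2\,\varepsilon.
\]
Let $\tilde P^0$ be an $H$-step from $\lambda^0$, and let $\tilde P^1,\dots,\tilde P^n$ be a run from $\tilde\lambda^0$ with the penalties $\beta_1,\dots,\beta_n$. By \eqref{eq:one} with $\mu=\lambda^0$, we have $H\|\tilde r^0\|^2\le\varepsilon$. Thus $\|\lambda^0-\tilde\lambda^0\|^2\le\varepsilon H$, and \eqref{eq:res} gives $h\|\tilde r^j\|^2\le\eta$ for all $j$.

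From \eqref{eq:mean} with $\mu=\lambda^0$ and from \eqref{eq:runs},
\[
\sum_{j=1}^n\beta_j\Big(a_j+\frac{2T}H\Gamma(P^j,\tilde P^j)\Big)\le3\varepsilon T.
\]
So for some $j\in\{1,\dots,n\}$ the states $P=P^j$ and $\tilde P=\tilde P^j$ satisfy
\[
a(P)\le3\varepsilon\le\gamma_0,\qquad \Gamma:=\Gamma(P,\tilde P)\le\tfrac32\eta\le\gamma_0.
\]
Let $P'$ be an $h$-step from $\lambda=\lambda^j$. By \eqref{eq:one}, $a(P')\le2E(\lambda)\le\gamma_0$. Now \eqref{eq:loc} gives $\|v\|,\|v'\|\le R$ and $\|\tilde v-v\|\le(\Gamma/c)^{1/q}\le R$.

Add \eqref{eq:two} for the ordered pairs $(P,P')$, $(P',\tilde P)$ and $(\tilde P,P)$. The values of $a$ cancel, and since $\lambda'-\lambda=hr'$ we obtain
\begin{align*}
h\ip{r'}{r'-\tilde r}-\Gamma&\le\ip{g(v)-g(v')}{v'-v}+\ip{g(v')-g(\tilde v)}{\tilde v-v}\\
&\le2(\Gamma/c)^{1/q}.
\end{align*}
The last step uses monotonicity and \eqref{eq:bd}. Since $\|r'\|^2-\|\tilde r\|^2\le2\ip{r'}{r'-\tilde r}$, it follows that
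\[
D_h(\lambda^j)\le4\eta+4\big(3\eta/(2c)\big)^{1/q}.
\]
As $\eta\le\sqrt2\,\eta^{1/q}$, Lemma \ref{lem:prop} completes the proof.
\end{proof}

\subsection{A stability estimate}
\begin{lemma}\label{lem:stab}
There are $\varepsilon_1,C_2>0$ with the following property. If $0<\varepsilon\le\varepsilon_1$ and $E(\lambda^0)\le\varepsilon$, then every run from $\lambda^0$, with any penalties, satisfies $a_k\le C_2\varepsilon^{1/q^2}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Let $\varepsilon\le\varepsilon_0$, fix $k$, and put $T=t_{k-1}$ and $h_i=2^i\beta_k$. Let $m\ge0$ be the least integer with $h_m\ge T$. Let $Q_i$ be an $h_i$-step from $\lambda^{k-1}$, with $Q_0=P^k$.

Apply \eqref{eq:mean} with $\mu=\lambda^0$ to the run $P^1,\dots,P^{k-1},Q_m$. This gives $h_ma(Q_m)\le2(T+h_m)\varepsilon$, so
\[
a(Q_m)\le4\varepsilon.
\]
If $m\ge1$, then $h_m<2T$, and Lemma \ref{lem:decay} gives
\[
d_i:=D_{h_i}(\lambda^{k-1})\le C_1\big(\varepsilon\,2^{(i-m+1)/2}\big)^{1/q}\quad(1\le i\le m).
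\]
Summing geometric series, we find a constant $C_2$, independent of $m$, such that
\[
b:=4\varepsilon+\sum_{i=1}^m\big(d_i+(d_i/c)^{1/q}\big)\le C_2\varepsilon^{1/q^2}.
\]
Choose $\varepsilon_1\le\varepsilon_0$ with $C_2\varepsilon_1^{1/q^2}\le\gamma_0$, and let $\varepsilon\le\varepsilon_1$.

For $1\le i\le m$ write $Q_i=(v,r,\lambda)$ and $Q_{i-1}=(v',r',\lambda')$. Then $\lambda-\lambda'=\frac{h_i}2(2r-r')$. The inequality $\ip xy\le\frac14\|x+y\|^2$ yields
\[
\Gamma(Q_i,Q_{i-1})=\tfrac{h_i}2\ip{2r-r'}{r'-r}\le d_i,\qquad \ip{\lambda-\lambda'}{r'}\le d_i.
\]
Note that $d_i\le\gamma_0$. If $a(Q_i)\le\gamma_0$, then \eqref{eq:two}, \eqref{eq:bd} and \eqref{eq:loc} give
\[
a(Q_{i-1})\le a(Q_i)+d_i+(d_i/c)^{1/q}.
\]
Downward induction from $i=m$, accumulating these increments, shows that $a(Q_i)\le b\le\gamma_0$ for all $i$. In particular $a_k\le b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}
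Solvability is Lemma \ref{lem:E}(2). Since $t_k\to\infty$, inequality \eqref{eq:mean} gives $\liminf a_k\le2E(\mu)$ for every $\mu$. By Lemma \ref{lem:E}(1), it follows that $\liminf a_k=0$, and then that $\liminf E(\lambda^k)=0$.

Given $\varepsilon\in(0,\varepsilon_1]$, choose $j$ with $E(\lambda^j)\le\varepsilon$. Lemma \ref{lem:stab}, applied to the run from $\lambda^j$, gives $a_k\le C_2\varepsilon^{1/q^2}$ for all $k>j$. Hence $a_k\to0$. By \eqref{eq:loc} and \eqref{eq:a}, we get $v^k\to0$ and $\sigma_k:=\psi^*(-g(v^k),-\lambda^k)\to0$. With this $\sigma_k$, \eqref{eq:GS} is the Fenchel inequality.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Assume (1), and apply Theorem \ref{thm:gen} with $\Psi(u,r)=I_K(Su-r)$. Then $u^k\to u^*$, so $F(u^*)+S^*\lambda^k=F(u^*)-F(u^k)\to0$. Taking $(u,r)=(u^*,Su^*-\zeta)$ in \eqref{eq:GS} gives
\[
0\le\sup_{\zeta\in K}\ip{\lambda^k}{\zeta-Su^*}\le\sigma_k.
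\]
This proves (3), and (3) clearly implies (2). If (2) holds and $Su\in K$, then $\ip{F(u^*)}{u-u^*}=-\lim\ip{\lambda^k}{Su-Su^*}\ge0$, which is (1).\qed

\medskip
The conclusions on multipliers in \cite[Section 3.3]{Tan} now have a counterpart for variational inequalities.

\begin{corollary}
Suppose that the equivalent statements of Theorem \ref{thm:main} hold, that $t_k\to\infty$, and that $Y=S(\U)$ is closed. Then the orthogonal projections of $\lambda^k$ onto $Y$ converge in norm to the essential Lagrange multiplier, that is, to the unique $\lambda^*\in Y$ with $F(u^*)+S^*\lambda^*=0$.
\end{corollary}
\begin{proof}
The operator $S^*$ vanishes on $Y^\perp$ and is bounded below on $Y$. Now use \eqref{eq:S}.
\end{proof}

\begin{example}
The condition $t_k\to\infty$ is necessary. For $\U=\X=\R$, $S=1$, $K=\{0\}$, $F(u)=u-1$ and $\lambda^0=0$, we have $u^k=\prod_{j\le k}(1+\beta_j)^{-1}$. This tends to $u^*=0$ only if $t_k\to\infty$.
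\end{example}

\section{Revisiting the strongly monotone case}\label{sec:rate}
In this section \eqref{eq:P} holds on $\U$ with $q=2$, and $\rho_j=\|r^j\|$. For gradients, estimates of the kind in Theorem \ref{thm:rate} follow from the dual descent inequality of \cite{Gul} (cf.\ \cite{FG,LST}). The next lemma replaces that inequality.

\begin{lemma}\label{lem:lyap}
Let $\delta>0$, and suppose that $M=\sup\{\|g(v)\|:c\|v\|^2\le\delta\}$ is finite. Call an index $j$ \emph{good} if $a_j+\beta_j\rho_j^2\le\delta$. Then
\[
\rho_k^2\sum_{j\le k,\ j\text{ good}}\beta_j\le6\delta+M^2/c.
\]
\end{lemma}
\begin{proof}
We may assume that $\rho_k>0$, so that $\rho_1\ge\dots\ge\rho_k>0$ by \eqref{eq:res}. Put
\[
N=2\delta+\frac{M^2}{2c},\qquad b_j=\max\{\delta-a_j,0\},\qquad V_j=\frac{N+b_j}{\rho_j^2},\qquad V_0=0.
\]
Since $V_k\le(N+\delta)/\rho_k^2$, it suffices to show that $V_j-V_{j-1}$ is always nonnegative, and is at least $\beta_j/2$ when $j$ is good.

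\emph{Case 1: $j=1$ or $\rho_{j-1}^2\ge2\rho_j^2$.} Then $V_j-V_{j-1}\ge(N-\delta)/(2\rho_j^2)\ge\delta/(2\rho_j^2)$. This is at least $\beta_j/2$ for good $j$.

\emph{Case 2: $j\ge2$ and $a_{j-1}\ge\delta$.} Then $b_{j-1}=0$ and $V_j-V_{j-1}\ge b_j/\rho_j^2$. This is at least $\beta_j$ for good $j$.

\emph{Case 3: $j\ge2$, $a_{j-1}<\delta$ and $\vartheta:=\rho_j^2/\rho_{j-1}^2>1/2$.} Then $\|g(v^{j-1})\|\le M$ by \eqref{eq:a}. By \eqref{eq:gap} and \eqref{eq:res}, $2c\|v^j-v^{j-1}\|^2\le\beta_j\rho_j^2(1-\vartheta)/\vartheta$. Young's inequality gives
\[
M\|v^j-v^{j-1}\|\le\tfrac12\beta_j\rho_j^2+\frac{M^2(1-\vartheta)}{4c\vartheta}\le\tfrac12\beta_j\rho_j^2+N(1-\vartheta).
\]
Therefore, by \eqref{eq:two},
\[
b_j\ge\delta-a_j\ge b_{j-1}+\tfrac12\beta_j\rho_j^2-N(1-\vartheta).
\]
Thus $N+b_j\ge\vartheta(N+b_{j-1})+\frac12\beta_j\rho_j^2$, which is $V_j\ge V_{j-1}+\beta_j/2$.
\end{proof}

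\begin{proof}[Proof of Theorem \ref{thm:rate}]
For the model problem, $\ip{g(v)}v\ge c\|v\|^2$ gives $E\le\Phi$. By \eqref{eq:S}, $\inf\Phi=0$, and hence $\omega(t_k)\to0$.

Fix $k$, write $\omega=\omega(t_k)$, and let $\mu$ be the minimizer that defines it. By \eqref{eq:mean},
\begin{equation}\label{eq:mean2}
\sum_{j=1}^k\beta_j(a_j+\beta_j\rho_j^2)+\|\lambda^k-\mu\|^2\le2t_k\omega.
\end{equation}
Take $\delta=4\omega$, and define $M$ as in Lemma \ref{lem:lyap}. If $\omega=0$, then $\rho_k=0$. Otherwise, by \eqref{eq:mean2}, the sum of $\beta_j$ over the good indices $j\le k$ is at least $t_k/2$. In both cases,
\[
t_k\rho_k^2\le48\omega+2M^2/c.
\]
By continuity, $M\to0$ as $k\to\infty$. This proves that $\rho_k=o(t_k^{-1/2})$.

Under the additional assumption we have $M^2\le4\kappa^2c\,\omega$, so $t_k\rho_k^2\le56\kappa^2\omega$. By \eqref{eq:one} and \eqref{eq:mean2},
\[
c\|v^k\|^2\le a_k\le2E(\mu)+2\|\lambda^k-\mu\|\rho_k\le\big(2+2\sqrt{112}\,\kappa\big)\omega\le24\kappa\,\omega.
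\]
For the model problem, $\psi^*(-g(v^k),-\lambda^k)=\sup_{\zeta\in K}\ip{\lambda^k}{\zeta-Su^*}$. So \eqref{eq:a} gives $\Phi(\lambda^k)\le\kappa^2a_k\le24\kappa^3\omega$. Both $\lambda^0$ and $\lambda^k$ lie within $\sqrt{2t_k\omega}$ of $\mu$, whence $\|\lambda^k-\lambda^0\|^2/(2t_k)\le4\omega$. This proves the last upper bound. The lower bound holds by the definition of $\omega$.
\end{proof}

\section{Conclusions}\label{sec:end}
The characterization of solutions by the multipliers of the classical ALM does not depend on an objective function. It holds for continuous monotone operators with a power type modulus near the solution, under the weakest possible condition on the penalty parameters. Unlike in minimization, an arbitrary modulus is not enough. We have not determined exactly which moduli suffice. We have also treated only exact subproblems and feasible constraints, and we do not claim that the dependence on $\kappa$ in Theorem \ref{thm:rate} is optimal.

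\appendix
\section{The proof of Theorem \ref{thm:counter}}\label{app}
We prescribe trajectories of a continuous-time version of the ALM on which $u$ starts small and becomes large. They come from the familiar logarithmic functions which show that $H^{1/2}(\R)$ does not embed in $L^\infty(\R)$. We then choose $S$ and $F$ so that the ALM follows these trajectories one after another.

\subsection{Two lemmas}
Below, $\Delta$ denotes the difference between the values at two times. All curves are given the value $0$ at an additional time $-\infty$.

\begin{lemma}\label{lem:curve}
For every $n\ge1$ there are separable Hilbert spaces $\U_n$, $\X_n$, continuous curves $u_n,g_n:[-1,0]\to\U_n$, and a $C^1$ curve $\lambda_n:[-1,0]\to\X_n$ with the following properties.
\begin{enumerate}[(a)]
\item $\ip{g_n(s)}{u_n(t)}=-\ip{\lambda_n(s)}{\lambda_n'(t)}$ for $s,t\in[-1,0]$. Each of the families $\{u_n(t)\}$ and $\{\lambda_n(t)\}$, $t\in[-1,0]$, is linearly independent.
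\item For any two distinct times in $[-1,0]\cup\{-\infty\}$, the number $\gamma_n=\ip{\Delta g_n}{\Delta u_n}$ is positive, and
\[
\|\Delta g_n\|^2\le\|\Delta u_n\|^2\le4\gamma_n+3\sqrt{\gamma_n}+33\cdot2^{-n}.
\]
\item $\|u_n(-1)\|^2\le33\cdot2^{-n}$ and $\|u_n(0)\|^2\ge n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\ell=4^n$. Consider the following function in $H^1(\R)$ and its unitary Fourier transform:
\[
x(t)=\frac1\ell\sum_{m=1}^\ell e^{-2^m|t|},\qquad \hat x(\xi)=\frac{\sqrt{2/\pi}}\ell\sum_{m=1}^\ell\frac{2^m}{4^m+\xi^2}.
\]
Since $\sum_m\min\{2^m/|\xi|,|\xi|/2^m\}\le4$, we have $|\xi|\hat x(\xi)\le4\sqrt{2/\pi}/\ell$. Together with $\int\hat x=\sqrt{2\pi}$, this gives $\int|\xi|\hat x^2\le8/\ell$.

Regard $L^2(\R;\mathbb C)$ as a real Hilbert space. For $t\le0$ define
\begin{gather*}
w(t)=\ell^{-1/2}(e^{2^mt})_{m=1}^\ell\in\R^\ell,\qquad y(t)=|\xi|^{1/2}e^{\mathrm it\xi}\hat x(\xi)\in L^2(\R;\mathbb C),\\
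u=(w,y),\qquad g=(Aw,Jy),\qquad \lambda(t)=x(t+\cdot)\in L^2(0,\infty).
\end{gather*}
Here $A$ is the matrix with entries $A_{jm}=\ell^{-1}2^j/(2^j+2^m)$, and $J$ is multiplication by $\mathrm i\operatorname{sgn}\xi$. Direct integration and Plancherel's theorem give, for $s,t\le0$,
\begin{align*}
\ip{Aw(s)}{w(t)}&=\int_{-\infty}^0x(s+\tau)x'(t+\tau)\,d\tau,\\
\ip{Jy(s)}{y(t)}&=-\int_{\R}x(s+\tau)x'(t+\tau)\,d\tau.
\end{align*}
Their sum is the identity in (a) for $(u,g,\lambda)$. The functions $y(t)$ are linearly independent because $\hat x>0$. So are the functions $\lambda(t)$: for $t<0$ the only corner of $\lambda(t)$ is at $-t$, while $\lambda(0)$ is smooth and nonzero.

We have $\|A\|\le1$, all entries of $A+A^{\mathsf T}$ equal $1/\ell$, and $J$ is a skew isometry. The numbers $\Delta e^{2^mt}$ have a common sign and modulus at most one. Hence, for times in $[-\infty,0]$,
\begin{equation}\label{eq:unit}
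\ip{\Delta g}{\Delta u}=\tfrac12(\Delta x)^2,\qquad \|\Delta g\|^2\le\|\Delta u\|^2\le|\Delta x|+32/\ell.
\end{equation}

Choose $L>1$ with $x(-L)\le1/\ell$ and $x(-1/L)\ge1-1/\ell$. In the direct sums of $n$ copies of the spaces, put
\[
u_n(t)=\big(u(L^{2p}t)\big)_{p=1}^n,\quad g_n(t)=\big(g(L^{2p}t)\big)_{p=1}^n,\quad \lambda_n(t)=\big(L^{-p}\lambda(L^{2p}t)\big)_{p=1}^n.
\]
Property (a) is preserved. With $x_p(t)=x(L^{2p}t)$ we have $\gamma_n=\frac12\sum_p(\Delta x_p)^2>0$.

The intervals $(L^{-2p-1},L^{-2p+1})$ are disjoint. So at each time at most one $x_p$ lies in $(1/\ell,1-1/\ell)$. Thus, with at most two exceptions, $|\Delta x_p|$ is either at most $1/\ell$ or at least $1/2$. Therefore
\[
\sum_p|\Delta x_p|\le n/\ell+4\gamma_n+2\sqrt{2\gamma_n}.
\]
Since $n/\ell\le2^{-n}$, property (b) follows from \eqref{eq:unit}. Property (c) follows from \eqref{eq:unit}, $x_p(-1)\le1/\ell$ and $\|w(0)\|=1$.
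\end{proof}

The second lemma is a known variant of Kirszbraun's theorem (cf.\ \cite{GZ}). We include its short proof.

\begin{lemma}\label{lem:ext}
Let $\Omega$ be a countable convex combination of functions $s\mapsto\min\{s,b\}$ with $0<b\le+\infty$. Let $Z$ be a nonempty subset of a Hilbert space $\U$. Every map $Q:Z\to\U$ that satisfies $\|Qz-Qz'\|^2\le\Omega(\|z-z'\|^2)$ has an extension to $\U$ with the same property.
\end{lemma}
\begin{proof}
By Zorn's lemma and the weak compactness of balls, it suffices to prove the following. Given $z\in\U$ and finitely many $z_i\in Z$, there is $y$ with $\|y-Qz_i\|^2\le\Omega_i:=\Omega(\|z-z_i\|^2)$ for all $i$.

Let $y$ minimize $\max_i(\|y-Qz_i\|^2-\Omega_i)$. Then $y=\sum\pi_iQz_i$ for convex weights $\pi_i$ supported on the active indices. So the minimum equals
\[
\tfrac12\sum_{i,j}\pi_i\pi_j\|Qz_i-Qz_j\|^2-\sum_i\pi_i\Omega_i.
\]
It remains to show that $\sum\pi_i\pi_j\Omega(\|z_i-z_j\|^2)\le2\sum\pi_i\Omega_i$. This inequality is linear in $\Omega$, so we may take $\Omega=\min\{\cdot,b\}$. Put $e_i=z_i-z$ if $\|z_i-z\|^2\le b$, and $e_i=0$ otherwise. Then $\Omega(\|z_i-z_j\|^2)\le\Omega_i+\Omega_j-2\ip{e_i}{e_j}$. Multiplying by $\pi_i\pi_j$ and summing gives the claim.
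\end{proof}

\subsection{The operator $S$}
Choose $\delta_n\in(0,1)$ such that $\|u_n\|^2\ge n/2$ on $[-\delta_n,0]$. Put
\[
\rho_n=1+\max_{[-1,0]}\|\lambda_n'\|,\qquad \varepsilon_n=\delta_n/(7\rho_n^2).
\]
Let $\mathcal T_n$ be a uniform grid on $[-1,0]$ that contains both endpoints. We take its mesh $\tau_n\le\varepsilon_n$ so small that $\|\lambda_n'(s)-\lambda_n'(t)\|\le\varepsilon_n$ whenever $|s-t|\le\tau_n$.

There is a finite rank operator $S_n:\U_n\to\X_n$ with
\begin{equation}\label{eq:Sn}
S_nu_n(t)=\lambda_n'(t),\qquad S_n^*\lambda_n(t)=-g_n(t)\quad\forall\ t\in\mathcal T_n.
\end{equation}
Indeed, define $S_n$ on the span of these $u_n(t)$ by the first equation. On the orthogonal complement put $S_nv=-\sum_{t\in\mathcal T_n}\ip{g_n(t)}v\lambda_t^\sharp$, where $\{\lambda_t^\sharp\}$ is biorthogonal to $\{\lambda_n(t)\}_{t\in\mathcal T_n}$. The second equation then follows from Lemma \ref{lem:curve}(a).

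Choose $\alpha_n>0$ successively, decreasing so fast that $\tau_n/\alpha_n^2\in\mathbb N$, $\alpha_n\|S_n\|\le1/n$, and
\begin{equation}\label{eq:alpha}
\sum_{j<n}\frac{\alpha_n}{\alpha_j}\|\lambda_j(-1)\|\le\varepsilon_n,\qquad \sum_{j>n}\frac{\alpha_j}{\alpha_n}\rho_j\le\varepsilon_n\quad\forall\ n.
\end{equation}
Let $\U=\bigoplus\U_n$ and $\X=\bigoplus\X_n$ be the Hilbert sums, and put $S=\bigoplus\alpha_nS_n$. This operator is compact.

\subsection{The operator $F$}
For $n\ge1$ and $t\in[-1,0]$, let $\mathbf t(n,t)$ be the sequence $(t_j)$ with $t_j=-\infty$ for $j<n$, $t_n=t$, and $t_j=-1$ for $j>n$. Call a sequence \emph{admissible} if it equals $\mathbf t(n,t)$ with $t\in\mathcal T_n$, or if it is identically $-\infty$. For such a sequence, $u[\mathbf t]=(u_j(t_j))_j$ and $g[\mathbf t]=(g_j(t_j))_j$ belong to $\U$ by Lemma \ref{lem:curve}.

For two admissible sequences put
\[
\gamma=\ip{\Delta g}{\Delta u}\ge0,\qquad s=\|\Delta u+\Delta g\|^2\le4\|\Delta u\|^2.
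\]
In all but at most two coordinates, both sequences have entries in $\{-1,-\infty\}$. If they agree in the first $N\ge0$ coordinates, Lemma \ref{lem:curve}(b) and (c) therefore give
\[
\|\Delta u\|^2\le4\gamma+6\sqrt\gamma+33\cdot2^{-N}.
\]
The grids are finite, and distinct times in coordinate $j$ give $\gamma_j>0$. Hence, for each fixed $N$, this agreement holds as soon as $\gamma$ is small enough. It follows that $s\le C(1+\gamma)$, and that $s\to0$ uniformly as $\gamma\to0$.

Thus for every $i\ge1$ there is $c_i\in(0,1]$ such that $s>1/i$ implies $4\gamma\ge c_is$. Consequently
\[
4\gamma\ge\phi(s):=\sum_{i\ge1}2^{-i}c_i\max\{s-1/i,0\},
\]
or equivalently,
\[
\|\Delta u-\Delta g\|^2\le s-\phi(s)=\sum_{i\ge1}2^{-i}\big((1-c_i)s+c_i\min\{s,1/i\}\big).
\]
By Lemma \ref{lem:ext}, the map $u[\mathbf t]+g[\mathbf t]\mapsto u[\mathbf t]-g[\mathbf t]$ extends to a map $Q:\U\to\U$ with the same bound.

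Since $Q$ is nonexpansive, Minty's theorem (cf.\ \cite{BC}) shows that the pairs $(u,g)=\frac12(z+Qz,z-Qz)$, $z\in\U$, form the graph of a maximal monotone operator $G$. On this graph,
\begin{equation}\label{eq:G}
4\ip{\Delta g}{\Delta u}\ge\phi(\|\Delta u+\Delta g\|^2)\ge\phi(\|\Delta u\|^2+\|\Delta g\|^2).
\end{equation}
The function $\phi$ is convex, vanishes at $0$ and is positive elsewhere. So $\phi(d^2)/d$ is positive and increasing for $d>0$, and it tends to $+\infty$. By \eqref{eq:G}, $G$ is single-valued, uniformly continuous and uniformly monotone. Its domain is $\U$, because $G^{-1}$ is maximal monotone and coercive, hence surjective. By construction $G(u[\mathbf t])=g[\mathbf t]$, and in particular $G(0)=0$.

Define $F(u)=G(u)-(g_j(-1))_j$. By \eqref{eq:Sn}, $F(0)=(S_j^*\lambda_j(-1))_j$ is orthogonal to $\operatorname{Ker}S$. So $u^*=0$ solves \eqref{eq:VI} with $K=\{0\}$, and it is the only solution by strict monotonicity. For every $h>0$ the operator $F+hS^*S$ is continuous, strictly monotone and coercive. Hence all ALM subproblems are uniquely solvable.

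\subsection{Divergence of the algorithm}
Fix $n$, and omit the index $n$ from $\delta_n,\rho_n,\varepsilon_n,\tau_n$. Replace $S$ by $\hat S=S/\alpha_n$, the penalty $1$ by $\beta=\alpha_n^2$, and $\lambda^k$ by $\alpha_n\lambda^k$. This leaves $u^k$ unchanged. Let $\{P^k\}$ be the resulting run from $0$. The states are now the triples $(u,\hat Su,\lambda)$ with $F(u)+\hat S^*\lambda=0$, and Lemma \ref{lem:basic} applies to them.

For $t\in[-1,0]$ and $(t_j)=\mathbf t(n,t)$, put
\[
\mu(t)=\Big(\frac{\alpha_n}{\alpha_j}\big(\lambda_j(t_j)-\lambda_j(-1)\big)\Big)_j.
\]
The only nonzero component of $\mu'(t)$ is $\lambda_n'(t)$. For $t\in\mathcal T_n$ put $r(t)=\hat Su[\mathbf t(n,t)]$. By \eqref{eq:Sn}, $P(t)=(u[\mathbf t(n,t)],r(t),\mu(t))$ is a state. By \eqref{eq:alpha},
\[
\|\mu(-1)\|\le\varepsilon,\qquad\|r(t)-\mu'(t)\|\le\varepsilon,\qquad\|r(t)\|\le\rho.
\]

Let $\{\tilde P^k\}$ be the run from $\mu(-1)$ with the penalty $\beta$. By \eqref{eq:res}, $\|\tilde r^k\|\le\|r(-1)\|\le\rho$. For $0\le k\le1/\beta$ put
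\[
s_k=-1+k\beta,\qquad d^k=\tilde\lambda^k-\mu(s_k),
\]
and let $\bar s_k$ be the least point of $\mathcal T_n$ with $\bar s_k\ge s_k$. Then $d^0=0$, $\|d^k\|\le2\rho$ and $\|\mu(\bar s_k)-\mu(s_k)\|\le\rho\varepsilon$.

For $k\ge1$ we have $[s_{k-1},s_k]\subset[\bar s_k-\tau,\bar s_k]$, because $\tau/\beta\in\mathbb N$. So $(d^k-d^{k-1})/\beta$ lies within $2\varepsilon$ of $\tilde r^k-r(\bar s_k)$. It follows that
\begin{align*}
\frac{\|d^k\|^2-\|d^{k-1}\|^2}{2\beta}&\le\ip{d^k}{\tilde r^k-r(\bar s_k)}+4\rho\varepsilon\\
&\le-\Gamma(\tilde P^k,P(\bar s_k))+2\rho^2\varepsilon+4\rho\varepsilon.
\end{align*}
Sum over $k$, and apply \eqref{eq:runs} to the runs $\{P^k\}$ and $\{\tilde P^k\}$. We obtain
\[
\beta\sum_{k=1}^{1/\beta}\Big(\Gamma(\tilde P^k,P(\bar s_k))+\Gamma(P^k,\tilde P^k)\Big)\le6\rho^2\varepsilon+\tfrac12\varepsilon^2\le\delta.
\]

At least $\delta/\beta$ of these indices have $s_k>-\delta$. For one of them, both values of $\Gamma$ are at most $1$. By \eqref{eq:gap}, \eqref{eq:G} and $\phi(s)\ge\frac12c_1(s-1)$, this index satisfies
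\[
\|u^k\|\ge\|u_n(\bar s_k)\|-2\sqrt{1+8/c_1}\ge\sqrt{n/2}-2\sqrt{1+8/c_1}.
\]
Since $n$ is arbitrary, $\{u^k\}$ is unbounded. By \eqref{eq:G}, so is $S^*\lambda^k=-F(u^k)$. The first line of \eqref{eq:W} would make $\{S^*\lambda^k\}$ weakly convergent and hence bounded, so \eqref{eq:W} fails.\qed

\begin{thebibliography}{99}
\bibitem{ACT} R. Andrews, J. Carpentier and A. Taylor, \emph{Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms}, arXiv:2506.22428.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{BL} H. Br\'ezis and P.-L. Lions, \emph{Produits infinis de r\'esolvantes}, Israel J. Math. 29 (1978), 329--345.
\bibitem{DHM} A. De Marchi, T. Hoheisel and P. Mehlitz, \emph{Augmented Lagrangian methods for fully convex composite optimization}, arXiv:2511.07117.
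\bibitem{FG} K. Frick and M. Grasmair, \emph{Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities}, Inverse Problems 28 (2012); arXiv:1204.0771.
\bibitem{Gab} D. Gabay, \emph{Applications of the method of multipliers to variational inequalities}, in: Augmented Lagrangian Methods (M. Fortin and R. Glowinski, eds.), North-Holland, 1983, 299--331.
\bibitem{GZ} F. Gr\"unbaum and E. H. Zarantonello, \emph{On the extension of uniformly continuous mappings}, Michigan Math. J. 15 (1968), 65--74.
\bibitem{Gul} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991), 403--419.
\bibitem{Ius} A. N. Iusem, \emph{On some properties of paramonotone operators}, J. Convex Anal. 5 (1998), 269--278.
\bibitem{IN} A. N. Iusem and M. Nasri, \emph{Augmented Lagrangian methods for variational inequality problems}, RAIRO Oper. Res. 44 (2010), 5--25.
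\bibitem{JLD} V. Jeyakumar, G. M. Lee and N. Dinh, \emph{New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs}, SIAM J. Optim. 14 (2003), 534--547.
\bibitem{KS} C. Kanzow and D. Steck, \emph{Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods}, arXiv:1810.00406.
\bibitem{LST} X. Lu, C. Su and Z. Tan, \emph{Essential multiplier methods for degenerate convex constraint representations}, arXiv:2612.42148.
\bibitem{Roc70} R. T. Rockafellar, \emph{On the maximality of sums of nonlinear monotone operators}, Trans. Amer. Math. Soc. 149 (1970), 75--88.
\bibitem{Roc76} R. T. Rockafellar, \emph{Augmented Lagrangians and applications of the proximal point algorithm in convex programming}, Math. Oper. Res. 1 (1976), 97--116.
\bibitem{Roc78} R. T. Rockafellar, \emph{Monotone operators and augmented Lagrangian methods in nonlinear programming}, in: Nonlinear Programming 3, Academic Press, 1978, 1--25.
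\bibitem{Tan} Z. Tan, \emph{On Lagrange multipliers of constrained optimization in Hilbert spaces}, arXiv:2306.03261.
\bibitem{Thi} L. Thibault, \emph{Sequential convex subdifferential calculus and sequential Lagrange multipliers}, SIAM J. Control Optim. 35 (1997), 1434--1444.
\end{thebibliography}

\end{document}
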